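# When Every Vehicle Needs a Driver: A Sharp Threshold for Offline Rebalancing in Diffuse Mobility-on-Demand Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many drivers a mobility-on-demand system can save by letting customers drive themselves. In the fluid model of Smith, Pavone, Schwager, Frazzoli and Rus, the smallest fleet $V^*$ and the smallest number of drivers are attained together, and their ratio does not depend on the scale of demand. Both conclusions can fail for Poisson requests that must be served promptly. We associate with each network a spectral parameter $\kappa$. If $\kappa<k<1$, every delay-free schedule with $V$ vehicles and $R$ drivers satisfies $R+k(V-R)\ge V^*$ up to an explicit error, even if all requests are known in advance. For large Euclidean networks with diffuse demand, we construct offline schedules showing that the coefficient $\kappa$ is exact. In these networks an asymptotically minimum fleet needs asymptotically one driver per vehicle if and only if $\kappa\le1$. A second driver's seat on customer trips can move this threshold, but further seats cannot.

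## I. Introduction

In this paper we consider the transportation system of Smith et al. [1]. Customers make one-way trips between stations, and employed drivers return vehicles to where they are needed. A driver travels either alone in a rebalancing vehicle or together with a customer. For a fluid model, [1] finds the minimum numbers $V^*$ of vehicles and $R^*$ of drivers, and shows that the two objectives are aligned. Its simulations give $R^*/V^*$ between $1/4$ and $1/3$, or about $1/5$ when several drivers may accompany a customer.

In a fluid, the next customer is always at hand. With discrete requests, a vehicle left by one customer must wait for another, or a driver must wait for the vehicle. We ask how much of this waiting the best possible schedule can avoid.

Our contribution has three parts. First, we prove a lower bound for every network and every schedule: a vehicle without its own driver does at most the work of $\kappa$ taxis, up to an explicit error and a term for customer delay. For example, suppose that all trips last $T$, every station sends and receives customers at rate $\lambda$, and at most one driver accompanies a customer. Then $\kappa=\mathrm e\lambda T$.

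Second, we show that this rate is attained in large Euclidean networks with diffuse demand, provided requests are known in advance. This gives a phase transition for delay-free service with an asymptotically minimum fleet. If $\kappa\le1$, nearly every vehicle needs a driver. If $\kappa>1$, a positive fraction do not.

Third, we apply the results to the random networks of [1] as the number of stations grows. At the demand stated there, such a fleet needs at least $0.54$ drivers per vehicle, and at least $0.31$ with unlimited seats. At one fifth of that demand (one seventh with unlimited seats) the ratio tends to $1$, although the fluid ratio is unchanged. None of this contradicts the theorems of [1], which concern a fluid and ask only for bounded queues.

The closest later work is by Zhang and Pavone [2]. They split the fleet into taxis and customer-driven vehicles and analyze open-loop policies as coupled Jackson networks. They obtain numerically three to five vehicles per driver, and leave trips with several drivers for future work. Our accounting extends their split by allowing the customer-driven part to be negative. For systems without drivers, [3] bounds the fleet required by a closed queueing model, and [4], [5] give tight guarantees for static pricing. To our knowledge, no joint bound on vehicles and drivers beyond the fluid bounds was known to hold for all schedules.

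Our methods come from random networks. The constant $\mathrm e$ is the one in Aldous's threshold for paths of small mean weight [6], refined in [8]. Our cycle count is a weighted, time-expanded version of the first-moment count in [6], [7]. The construction combines exponential tilting of branching random walks, as in [9], with depth-first search in random graphs, as in [10].

Section II presents the model. Section III proves the lower bound, and Section IV constructs the matching schedules. Section V treats random Euclidean networks, and Section VI concludes.

## II. Modeling the System with Discrete Requests

**Basic model:** There are $n$ stations. Customers appear at station $i$ at rate $\lambda_i>0$ and choose destination $j\ne i$ with probability $p_{ij}$. The trip takes time $T_{ij}>0$. Write $\lambda_{ij}=\lambda_ip_{ij}$, $\tau=\max T_{ij}$ and $D_i=\sum_j(\lambda_{ji}-\lambda_{ij})$. At most $f$ drivers may accompany a customer, where $f$ is a positive integer. The fluid minima of [1] are

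$$V^*=\sum_{i,j}T_{ij}(\lambda_{ij}+\alpha^*_{ij}),\qquad R^*=\sum_{i,j}T_{ij}(\alpha^*_{ij}+\beta^*_{ij}).$$

Here $\alpha^*\ge0$ is a minimum cost flow with net outflows $D_i$, and $\beta^*$ is a minimum cost flow with net outflows $-D_i$ and $0\le\beta^*_{ij}\le f\lambda_{ij}$.

**Requests:** Trips from $i$ to $j$ are requested at the points of independent Poisson processes of rate $\lambda_{ij}$ on the real line. Given a horizon $H\ge\tau$, the system must serve the requested trips that lie entirely in $[0,H]$.

**Schedules:** A schedule places $V$ vehicles and $R$ drivers at stations at time $0$ and moves them by two kinds of trips, all completed by time $H$:

1. A customer trip takes one vehicle and between $0$ and $f$ drivers.
2. A rebalancing trip takes one vehicle and exactly one driver, as in [1].

Handovers are instantaneous. The numbers $v_i(t)$ of vehicles and $r_i(t)$ of drivers at each station must remain nonnegative. Customer trip $e$ may be delayed by $d_e\ge0$, so that $Q=\sum_ed_e/H$ is the average number of waiting customers. A schedule is *delay-free* if $Q=0$. A schedule may depend on all requests, including future ones.

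**The parameter $\kappa$:** For $\theta\ge0$, let $\rho(\theta)$ be the spectral radius of the matrix

$$(K_\theta)_{ij}=\lambda_{ij}\mathrm e^{\theta T_{ij}}+\mathbf 1_{\{f\ge2\}}\lambda_{ji}\mathrm e^{-\theta T_{ji}},$$

and define

$$\kappa=\inf_{\theta>0}\frac{\rho(\theta)}{\theta}.\tag{1}$$

Multiplying all demand by a constant multiplies $\kappa$ by that constant, and leaves $R^*/V^*$ unchanged.

**Remark II.1 (Seats).** The parameter $\kappa$ depends on $f$ only through whether $f\ge2$. Suppose that all trips last $T$ and every station sends and receives at rate $\lambda$. Then $K_\theta$ has constant row sums. We obtain $\kappa=\mathrm e\lambda T$ for $f=1$, and $\kappa=\lambda T\inf_{y>0}2\cosh(y)/y\approx3.018\,\lambda T$ for every $f\ge2$. •

**Diffuse networks:** A sequence of networks with $n\to\infty$ is *diffuse* if the following hold for some constant $C\ge1$:

1. The stations lie in a square of diameter $C$, and $T_{ij}$ is Euclidean distance.
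2. For all $i,j$, we have $\lambda_i\le C$, $p_{ij}\le C/n$ and $\sum_lp_{il}\lambda_lp_{lj}\ge1/(Cn)$.
3. The values $\kappa_n$ given by (1) converge to some $\kappa\in(0,\infty)$.

For such a sequence we always take $n\le H\le n^C$, and $f$ may depend on $n$. We write "w.h.p." for "with probability tending to one," $O_P(1)$ for a quantity bounded in probability, and $\asymp$ for equality up to constant factors.

The problem is to find the smallest $k$ for which $R+k(V-R)\ge V^*-o(n)$ holds for all delay-free schedules, and to decide when a minimum fleet can run with substantially fewer drivers than vehicles.

## III. Conservation Laws and the Lower Bound

In this section we first identify a flow that rebalancing trips cannot change. We then bound the work this flow can do, and deduce the lower bound.

### A. Conservation

Let $w_i=v_i-r_i$, and let $x_e$ be one minus the number of drivers on customer trip $e$. Thus $1-f\le x_e\le1$. A rebalancing trip does not change any $w_i$, whereas customer trip $e$ moves $x_e$ units of $w$ from its origin to its destination. Table I lists the time averages we use. We write $u^+$ and $u^-$ for the positive and negative parts of $u$.

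**Table I. Time averages over $[0,H]$**

| | Definition |
|---|---|
| $L$ | customer-carrying vehicles in transit, $\sum_eT_e/H$ |
| $A$ | rebalancing vehicles in transit |
| $X$ | net work done without drivers, $\sum_ex_eT_e/H$ |
| $P$ | parked vehicles without drivers, the average of $\sum_iw_i^+$ |
| $S$ | stranded drivers, the average of $\sum_iw_i^-$ |

**Proposition III.1 (Accounting).** *Every schedule satisfies $S\le R$ and*

$$V\ge L+A+P,\qquad R\ge L+A-X+S,\qquad V-R=X+P-S.\tag{2}$$

*Moreover, there is a random variable $Z_0\ge0$, depending only on the requests, such that every schedule satisfies*

$$L+A\ge V^*-Z_0-\frac{\tau V}{H},\qquad\text{where}\quad \mathbb EZ_0\le\frac{\tau V^*}{H}+\sqrt{\frac{2\tau V^*}{H}}.\tag{3}$$

*Proof.* The first claims follow by counting vehicles and drivers at stations and in transit, using $v_i\ge w_i^+$ and $r_i\ge w_i^-$.

By linear programming duality there are potentials $\pi_i\in[0,\tau]$ with $\pi_i-\pi_j\le T_{ij}$ and $\sum_i\pi_iD_i=\sum T_{ij}\alpha^*_{ij}$. Put $\tilde T_{ij}=T_{ij}+\pi_j-\pi_i$. Then $0\le\tilde T_{ij}\le2\tau$ and $\sum\lambda_{ij}\tilde T_{ij}=V^*$.

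Along the route of one vehicle, the sums of $T$ and of $\tilde T$ differ by at most $\tau$. Hence $L+A\ge\hat V-\tau V/H$, where $\hat V=\sum_e\tilde T_e/H$ is summed over customer trips. This Poisson sum has mean at least $V^*(1-\tau/H)$ and variance at most $2\tau V^*/H$. Take $Z_0=(V^*-\hat V)^+$. ∎

### B. Work Done Without Drivers

**Proposition III.2 (Work requires waiting).** *Let $a,b,\theta>0$, define $k$ by $1/k=1/a+1/b$, and suppose that $M=K_\theta/(k\theta)$ has spectral radius less than one. There is a random variable $Z\ge0$, depending only on the requests, such that every schedule satisfies*

$$X\le aP+bS+(a+b)fQ+Z,\tag{4}$$

*and*

$$\mathbb EZ\le\frac{k}{\mathrm e}\log\frac1{\det(I-M)}+\frac4{\mathrm e\theta H}\sum_{\ell\ge1}\mathbf 1^\top M^\ell\mathbf 1.\tag{5}$$

*Proof.* Put $\chi(u)=au^++bu^-$, and first suppose that there are no delays.

Form the time-expanded graph whose arcs are the requested trips and the intervals between consecutive customer events at each station. Merge all nodes at times $0$ and $H$ into one node $*$. The values $x_e$ on trips and $w_i$ on intervals form a signed integer circulation. Decompose it into unit flows on simple cycles, each crossing arcs of positive flow forward and arcs of negative flow backward.

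Such a cycle consists of trips and stays at stations. Trip $e$ is crossed with a sign $\sigma_e=\pm1$, and $\sigma_e=-1$ requires $f\ge2$. A stay has a signed duration $u$. Define the *gain* of the cycle by

$$G=\sum_{\text{trips}}\sigma_eT_e-\sum_{\text{stays}}\chi(u).\tag{6}$$

The gains in the decomposition add up to $H(X-aP-bS)$. A cycle of positive gain crosses some trip forward. Since $x_e\le1$, that cycle occurs at most once. Thus (4) holds if $HZ$ is the sum of $G^+$ over all oriented simple cycles with admissible signs.

To bound $\mathbb EZ$, we use $G^+\le\mathrm e^{\theta G}/(\mathrm e\theta)$ and the multivariate Mecke formula [12]. That formula says that an expected sum over tuples of distinct Poisson points equals the integral against the product intensity. Note that

$$\mathrm e^{-\theta\chi(u)}\le1,\qquad\int_{\mathbb R}\mathrm e^{-\theta\chi(u)}\,du=\frac1{k\theta}.$$

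Consider cycles that avoid $*$ and have $\ell$ trips. Fix their stations and signs. Their times are parametrized, with unit Jacobian, by the first request time and $\ell-1$ stay durations. Bound the factor of the last stay by one. Each cycle has $\ell$ rotations, so the expected sum of $\mathrm e^{\theta G}$ over these cycles is at most

$$\frac H\ell(k\theta)^{-(\ell-1)}\operatorname{tr}K_\theta^\ell=\frac{Hk\theta}{\ell}\operatorname{tr}M^\ell.$$

A cycle through $*$ starts and ends at times in $\{0,H\}$, which gives four choices. Integrate the stay before each trip and bound the factor of the final stay by one. The cycles with $\ell\ge1$ trips then contribute at most $4\,\mathbf 1^\top M^\ell\mathbf 1$. Summing over $\ell$ and using $\sum_\ell\operatorname{tr}M^\ell/\ell=-\log\det(I-M)$ proves (5).

If there are delays, move each trip back to its requested time, keeping $x_e$ and the initial values of $w$. This adds $-x_e$ to $w$ at the origin and $x_e$ at the destination, each for a time $d_e$. Since $\chi$ is subadditive, $\int\sum_i\chi(w_i)\,dt$ increases by at most $(a+b)fd_e$. Apply the preceding argument to the resulting circulation. ∎

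### C. The Lower Bound

The next lemma controls the error (5) in diffuse networks. It uses Kingman's theorem [11]: if each entry of a matrix is log-convex in a parameter or identically zero, then the spectral radius is log-convex.

**Lemma III.3 (Spectral estimates).** *For a diffuse sequence and large $n$, the infimum in (1) is attained at some $\theta_n\asymp1$. Let $\theta\in[\theta_n,2\theta_n]$, and let $\varphi>0$ be the right Perron vector of $K_\theta$ with largest entry one. Then, uniformly in $\theta$, $i$, $j$ and $\ell\ge3$,*

$$\rho(\theta)\asymp1,\qquad\sum_i\varphi_i\asymp n,\qquad(K_\theta^\ell)_{ij}\asymp\rho(\theta)^\ell\varphi_i/n.\tag{7}$$

*Proof.* The last inequality in condition 2 gives $\sum_lp_{il}\lambda_l\ge1/C$ and $\sum_l\lambda_lp_{lj}\ge1/C^2$. With $\lambda$ denoting the vector of arrival rates, we get $K_\theta\lambda\ge\lambda/C$, so $\rho(\theta)\ge1/C$.

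Also $\rho(0)\le2C^2$, while $\rho(\bar\theta)\ge2\mathrm eC^2$ for $\bar\theta=2\mathrm eC^2/\kappa_n$. Log-convexity gives $\rho(\theta)\ge\mathrm e^{\theta/\bar\theta}/C$ for $\theta\ge\bar\theta$. Thus $\rho(\theta)/\theta$ tends to infinity at both ends, uniformly in large $n$, and $\theta_n\asymp1$.

Write $K=K_\theta$. Its entries are $O(1/n)$, so $\rho(\theta)\asymp1$. The eigenvalue equation at the largest entry of $\varphi$ then gives $\sum_i\varphi_i\asymp n$.

We claim that $K\lambda\asymp K\mathbf 1$ entrywise. If $f=1$, both $i$th entries have order $\lambda_i$. If $f\ge2$, both have order one, because

$$\sum_j\lambda_j^2p_{ji}\ge\frac{(\sum_j\lambda_jp_{ji})^2}{\sum_jp_{ji}}\ge C^{-5}.$$

Since $\lambda_i/(Cn)\le(K^2)_{ij}=O(1/n)$, it follows that $(K^3)_{ij}\asymp(K\mathbf 1)_i/n$. Applying this matrix to $\varphi$ shows that $\varphi\asymp K\mathbf 1$. This proves (7) for $\ell=3$, and multiplication on the left by $K^{\ell-3}$ proves the rest. ∎

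**Theorem III.4 (Lower bound).** *Consider any network, and let $\kappa<k<1$. There is a random variable $Y\ge0$, depending only on the requests, such that every schedule satisfies*

$$R+k(V-R)+fQ\ge V^*-Y.\tag{8}$$

*The error can be bounded as follows.*

1. *For a fixed network and any $\theta$ with $\rho(\theta)<k\theta$, one can take*
$$\mathbb EY\le\frac{k(1-k)}{\mathrm e}\log\frac1{\det(I-K_\theta/(k\theta))}+O(H^{-1/2}).$$
2. *For a diffuse sequence with $\kappa<k<1$, one can take $\mathbb EY=O(1)$.*

*Proof.* If $kV\ge V^*$, then (8) is immediate, so assume $V<V^*/k$. Apply Proposition III.2 with $a=k/(1-k)$ and $b=1$. By (2) and (4),

$$kV+(1-k)R\ge L+A-(1-k)(X-aP-S)\ge L+A-fQ-(1-k)Z.$$

By (3), inequality (8) holds with $Y=(1-k)Z+Z_0+\tau V^*/(kH)$. The first claim follows from (5).

For the second, take $\theta=\theta_n$. By Lemma III.3, the entries of $M^\ell$ are $O((\kappa_n/k)^\ell/n)$ for all $\ell\ge1$. Hence $\mathbb EZ=O(1+n/H)=O(1)$. The other terms have bounded expectation because $V^*=O(n)$ and $H\ge n$. ∎

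**Remark III.5 (Unserved requests).** If $U$ requests are refused or unfinished at time $H$, the same proof gives (8) with an additional error $2\tau U/H$. Indeed, one sets $x_e=0$ on those trips and removes them from $\hat V$. The bound therefore also applies to loss models, and to an indefinitely running policy truncated at time $H$. •

## IV. Rebalancing Schedules That Attain the Bound

We now show that the coefficient in Theorem III.4 cannot be lowered below $\kappa$.

**Theorem IV.1 (Matching schedules).** *Consider a diffuse sequence, and let $0<k\le1$ with $k<\kappa$. There is $\delta>0$ such that, for every $\varepsilon>0$, w.h.p. some delay-free schedule satisfies*

$$V-R=\lceil\delta n\rceil,\qquad R+k(V-R)\le V^*+\varepsilon n.$$

*The schedule never puts more than $\min(f,2)$ drivers on a customer trip.*

We start from a fleet of *taxis*, that is, vehicles with their own drivers. We then remove one driver along each of $\lceil\delta n\rceil$ walks that cross the horizon. As in Section III, a *walk* consists of stays of signed duration and of customer trips, which it may cross backward only if $f\ge2$. Its forward stays will require extra vehicles, so we seek walks that spend little time in them.

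### A. The Taxi Fleet

**Lemma IV.2 (Taxis attain the fluid minimum).** *For a diffuse sequence and any $\varepsilon>0$, w.h.p. at most $V^*+\varepsilon n$ taxis can serve, without delay, all requests in a given interval of length $O(H)$.*

*Proof.* Partition the square into a fixed number of cells of diameter at most $\zeta$, and choose a hub station in each nonempty cell. Let $T_{\omega\omega'}$ be the distance between the hubs of cells $\omega$ and $\omega'$. Let $F_{\omega\omega'}$ be the sum of $\lambda_{ij}+\alpha^*_{ij}$ over $i\in\omega$ and $j\in\omega'$. Then $F$ is a circulation, with loops allowed. By the triangle inequality we may choose $\alpha^*$ so that $F$ has total mass $O(n)$.

Add $\zeta'n+1$ to each entry of $\zeta F$ and round to an integer circulation $N$, with

$$\zeta F_{\omega\omega'}+\zeta'n\le N_{\omega\omega'}\le\zeta F_{\omega\omega'}+\zeta'n+2.$$

At each time $t\in\zeta\mathbb Z$, dispatch $N_{\omega\omega'}$ taxis from hub $\omega$ to hub $\omega'$. Allow them the least multiple of $\zeta$ that is at least $T_{\omega\omega'}+5\zeta$. On its way, each taxi can serve any one request from $\omega$ to $\omega'$ made during $[t+\zeta,t+2\zeta)$. By Poisson tail bounds and a union bound, w.h.p. no such group contains more than $N_{\omega\omega'}$ requests.

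Since $N$ is a circulation, this timetable uses at most

$$\sum_{\omega,\omega'}N_{\omega\omega'}\frac{T_{\omega\omega'}+6\zeta}{\zeta}\le V^*+O(\zeta n)+O_\zeta(\zeta'n+1)$$

taxis. Choose $\zeta$ and then $\zeta'$ sufficiently small. ∎

### B. Short Walks

An *exploration* has a root station, a time window, a depth $\ell$, a size limit $B$ and a set of excluded stations. To *open* a station means to reveal all requests made in the window between that station and the stations not yet reached or excluded. The exploration proceeds breadth first from the root and opens the stations at depths less than $\ell$. It gives up and returns nothing if two requests lead to the same new station, or if it would reach more than $B$ stations.

**Lemma IV.3 (Segments).** *Under the assumptions of Theorem IV.1, there are positive constants $\eta,C_1,\delta_0$, integers $\ell,B\ge2$, and a fixed partition of the square into cells of diameter at most $\eta$ with the following property. For every large $n$ there are a set $\mathcal G$ of more than $\delta_0n$ stations, a duration $\Delta\asymp1$, and cell budgets $y_\omega\ge0$ with*

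$$\sum_\omega y_\omega\le(1-k)(1-\eta)\Delta.\tag{9}$$

*Call a walk with $\ell$ trips a segment if:*

1. *It starts and ends in $\mathcal G$ and advances time by exactly $\Delta$.*
2. *It remains within $C_1\ell$ of its starting time.*
3. *Its forward stays in cell $\omega$, each lengthened by $2\eta$, have total duration at most $y_\omega$.*

*Explore from any $i\in\mathcal G$ with window $[t-C_1\ell,t+C_1\ell]$, excluding at most $\delta_0n$ stations. The expected number of stations at depth $\ell$ that the exploration connects to $(i,t)$ by a segment is at least two.*

*Proof.* Choose $\gamma\in(0,1)$ with $4\gamma<\log(\kappa/k)$. The function $\theta\rho'(\theta)/\rho(\theta)-1$ vanishes at $\theta_n$. By log-convexity it is at least one at $2\theta_n$. Fix $\theta\in[\theta_n,2\theta_n]$ at which it equals $\gamma$, and write $\rho=\rho(\theta)$.

Let $\chi(u)=\frac k{1-k}u^++u^-$. When $k=1$, this means that $\chi(u)=\infty$ for $u>0$. Define a random walk as follows. At station $i$, draw a stay $u$ with density $k\theta\mathrm e^{-\theta\chi(u)}$. Independently, cross a trip to $j$ forward or backward with respective probabilities

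$$\frac{\lambda_{ij}\mathrm e^{\theta T_{ij}}\varphi_j}{\rho\varphi_i},\qquad\mathbf 1_{\{f\ge2\}}\frac{\lambda_{ji}\mathrm e^{-\theta T_{ji}}\varphi_j}{\rho\varphi_i}.$$

By (7), the three-step transition probabilities are at least $c\varphi_j/n$ for a constant $c>0$, and $\sum_j\varphi_j\asymp n$. The chain therefore mixes geometrically, uniformly in $n$. In particular, take any step variable with bounded conditional second moment. From any starting station, its sum over $\ell$ steps has mean-square distance $O(\ell)$ from $\ell$ times its stationary mean.

For a small constant $c_0>0$, the set $\mathcal G=\{i:\varphi_i\ge c_0\}$ has at least $c_0n$ elements. After any $\ell\ge3$ steps, the walk is in $\mathcal G$ with probability bounded away from zero.

We next compute stationary means. Differentiating the Perron eigenvalue gives $\mathbb E[\sigma T]=\rho'/\rho$, and direct integration gives $\mathbb E\chi(u)=1/\theta$. The mean gain (6) per step is thus $\gamma/\theta$. The mean advance in time, $\mu=\mathbb E[u+\sigma T]$, satisfies

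$$\gamma/\theta\le\mu=O(1),\qquad\mathbb Eu^+=(1-k)(\mu-\gamma/\theta).\tag{10}$$

Partition the square into $J$ cells of diameter at most $\eta$, and put $\Delta=(\mu-\eta)\ell$. If $k=1$, put $y_\omega=0$. Otherwise put

$$y_\omega=\ell\Big(\mathbb E\big[(u+2\eta)\mathbf 1\{u>0,\ \text{the stay is in }\omega\}\big]+\eta/J\Big).$$

In that case $\sum_\omega y_\omega\le\ell(\mathbb Eu^++3\eta)$. By (10), a sufficiently small $\eta$, independent of $n$ and $\ell$, gives (9) and $\Delta\asymp\ell$.

Choose $C_1$ larger than $\mathbb E[|u|+T]+1$ for all large $n$. For large $\ell$, Chebyshev's inequality shows that the following hold together with probability at least some $c_1>0$ independent of $\ell$ and $n$:

- The walk ends in $\mathcal G$ and advances time by at least $\Delta$.
- The sum of $|u|+T$ along it is at most $C_1\ell$.
- It respects all budgets $y_\omega$.
- Its gain satisfies $\theta G\le2\gamma\ell$.

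A final backward stay turns such a walk into a segment.

Now consider the ideal exploration tree, in which every vertex receives fresh Poisson requests to and from all stations during the window. The intensity of its walks from $i$ to $j$, divided by their density under the random walk above, is

$$\Big(\frac\rho{k\theta}\Big)^\ell\mathrm e^{-\theta G}\frac{\varphi_i}{\varphi_j}.$$

Since $\rho/\theta\ge\kappa_n$, this is at least $c_0\mathrm e^{2\gamma\ell}$ on the walks just described. Fix $\ell$ so large that $c_0c_1\mathrm e^{2\gamma\ell}\ge4$. The ideal tree then contains at least four segments in expectation.

Its size has second moment bounded uniformly in $n$, and the number of segments is at most its size. For large $B$, discarding trees with more than $B$ vertices therefore loses at most one segment in expectation. The remaining trees can be coupled to agree with the actual exploration unless a request leads to an excluded or already reached station. This has probability $O_{\ell,B}(\delta_0+1/n)$. By the Cauchy–Schwarz inequality, it loses at most one more segment in expectation when $\delta_0<c_0$ is small and $n$ is large. ∎

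### C. Long Walks and the Schedule

*Proof of Theorem IV.1.* Take the constants of Lemma IV.3. Choose constants $C_2$ and $\Xi$ and an integer $q$ such that

$$C_2\ge1+\frac{2(C_1\ell+\eta)}{\Delta},\qquad\Xi\ge\frac{2C_2}{\eta},\qquad q\Delta>\Xi\Delta+2C_1\ell.$$

Put $m=\lceil\delta n\rceil$, with $\delta>0$ so small that $2(2q+1)B^2m\le\delta_0n$ for large $n$.

*Step 1: The search.* We make repeated attempts to join segments into a walk that starts before $0$ and ends after $H$. Each attempt receives an independent phase $\xi$, uniform on $[-\Xi\Delta-1,-1]$. Its *layer* $s$ corresponds to time $\xi+s\Delta$. The last layer is the first whose time exceeds $H$ for every phase.

A *call* in layer $s$ explores from its root station, with the window centered at the time of that layer. It then calls the endpoints of the segments it found, in layer $s+1$, one at a time. It succeeds as soon as one of these calls succeeds, and fails if none does. A call in the last layer succeeds immediately. An attempt is a call in layer $0$.

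To keep explorations apart, we give the mark $s$ to every new station reached in layer $s$. An exploration in layer $s$ excludes all stations that carry a mark in $[s-q,s+q]$. The root of an attempt is a station of $\mathcal G$ with no mark within $q$ of $-1$, and it receives the mark $-1$.

The search ends after $m$ successful attempts. It is *aborted* if some layer is about to receive more than $2Bm$ calls. Until then, at most $2(2q+1)B^2m\le\delta_0n$ stations are excluded in any layer, so roots are always available.

Every opening examines a previously unexamined part of the Poisson process. To see this, note that windows in layers at least $q$ apart are disjoint, whatever the phases. A station opened in layer $s$ has mark $s$ or $s-1$, and each mark leads to at most one opening. Two marks on one station differ by more than $q$, so its openings have disjoint windows. Likewise, a station that is not excluded has never been opened with an overlapping window.

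Hence Lemma IV.3 applies to every call, conditionally on the past and on all phases. Also, no request is used twice by the resulting walks.

*Step 2: The search succeeds.* For this step, count calls in progress at an abort as successful. We show by backward induction on the layer that each call succeeds with conditional probability at least $1/B$. If its exploration finds $N\le B$ segments, its failure probability is at most

$$\mathbb E(1-1/B)^N\le1-\frac{\mathbb EN}{2B}\le1-\frac1B.$$

Calls within one layer are sequential, and before an abort each success completes a walk. An abort in a given layer thus requires $2Bm$ completed calls with fewer than $m$ successes. By comparison with a binomial variable, this has probability at most $\mathrm e^{-m/4}$. There are $O(H)$ layers, so w.h.p. we obtain $m$ walks.

*Step 3: Covering the forward stays.* We claim that w.h.p. at most $(1-k)m$ additional taxis suffice to keep a separate taxi at the station throughout each forward stay. If $k=1$ there are no forward stays, so assume $k<1$.

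Record the search in times relative to the phases. Each exploration sees a fresh time-homogeneous Poisson process, and the rules use only stations, layers and relative times. The law of the record therefore does not depend on the phases. Conditional on the record, the phases of the $m$ walks remain independent and uniform.

Extend each forward stay by $\eta$ at both ends. Fix a time $t$ and a cell $\omega$. For one walk, the number of extended stays in $\omega$ that contain $t$ is at most $C_2\ell$. As the phase varies, at most $\Xi+C_2$ segments can contribute. The mean of this number is therefore at most

$$\bar y_\omega=\frac{(\Xi+C_2)y_\omega}{\Xi\Delta}.$$

By (9), $\sum_\omega\bar y_\omega\le(1-k)(1-\eta/2)$. Hoeffding's inequality and a union bound show that w.h.p., for all cells and all $t\in\eta\mathbb Z$, the total over the $m$ walks is at most

$$m_\omega=m\Big(\bar y_\omega+\frac{(1-k)\eta}{2J}\Big).$$

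Now extend each stay by $\eta$ at its end only. Rounding any time down to the grid shows that at most $m_\omega$ of these intervals overlap in cell $\omega$. Greedy interval coloring assigns them to at most $m_\omega$ taxis, and the added time $\eta$ lets each taxi reach its next station. The claim follows from $\sum_\omega m_\omega\le(1-k)m$.

*Step 4: Removing drivers.* Combine these taxis with the fleet of Lemma IV.2, run on an interval containing all the walks. The total number of vehicles satisfies

$$V\le V^*+\varepsilon n+(1-k)m.$$

Keep all vehicle movements. Along each walk, subtract one driver from every trip or stay crossed forward, and add one to every trip or stay crossed backward.

Rebalancing trips still carry one driver. A customer trip is crossed at most once, so it carries between $0$ and $\min(f,2)$ drivers. Driver counts at stations are nonnegative by Step 3. Drivers are conserved throughout $[0,H]$, since no walk has an endpoint there. Each walk crosses every time in $[0,H]$ once more forward than backward, so $R=V-m$.

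Finally, restrict the schedule to $[0,H]$. Place anything in transit at time $0$ at its destination, and cancel trips that would end after $H$. Then $R+k(V-R)=V-(1-k)m\le V^*+\varepsilon n$. ∎

### D. The Threshold

**Corollary IV.4 (Phase transition).** *Consider a diffuse sequence.*

1. *For every $\eta>0$ there is $\varepsilon>0$ such that w.h.p. every schedule with $V\le(1+\varepsilon)V^*$ and $fQ\le\varepsilon V^*$ satisfies*
$$R/V\ge\min(1,1/\kappa)-\eta.$$
2. *If $\kappa>1$, there is $\delta>0$ such that, for every $\varepsilon>0$, w.h.p. some delay-free schedule satisfies $V\le(1+\varepsilon)V^*$ and $R/V\le1-\delta$.*
3. *Let a vehicle cost $c_v>0$ and a driver cost $c_r>0$, and put $k_0=c_v/(c_v+c_r)$. If $\kappa<k_0$, no delay-free schedule improves on the fluid all-taxi cost $(c_v+c_r)V^*$ by more than $O_P(1)$. If $\kappa>k_0$, w.h.p. some delay-free schedule improves on it by $\Omega(n)$.*

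*Proof.* We have $V^*=O(n)$, and Theorem IV.1 implies $V^*=\Omega(n)$. The second claim is then Theorem IV.1 with $k=1$.

For the first claim, fix $b>\max(1,\kappa)$ and choose $a$ with $ab/(a+b)>\kappa$. As in Theorem III.4, the error $Z$ is $O_P(1)$. By (2) and (3), $P\le\varepsilon V^*+O_P(1)$ and $V\ge V^*-O_P(1)$. Using (4) and $S\le R$, we obtain

$$V-R=X+P-S\le(b-1)R+(2a+b+1)\varepsilon V^*+O_P(1).$$

Choose $b$ close to $\max(1,\kappa)$ and then $\varepsilon$ small.

For the third claim, the cost equals $(c_v+c_r)(R+k_0(V-R))$. If $\kappa<k_0$, apply Theorem III.4. If $\kappa>k_0$, apply Theorem IV.1 with $k_0<k<\min(1,\kappa)$ and $\varepsilon<(k-k_0)\delta$. ∎

## V. Random Euclidean Networks

In this section we evaluate the bounds analytically on the instances of [1]. Station locations $z_i$ are uniform in a $100\times100$ square, and the rates $\lambda_i$ are uniform on $[0,2\bar\lambda]$. The value stated in [1] is $\bar\lambda=0.025$. We interpret its random destination probabilities as $p_{ij}=U_{ij}/\sum_{l\ne i}U_{il}$, with $U_{ij}$ uniform on $[0,1]$. All these variables are independent. The distance $T$ between two uniform points has $\mathbb ET=52.14\ldots$ and $\mathbb ET^2=10^4/3$.

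**Proposition V.1 (Critical demand).** *Suppose that $f=1$ for all $n$, or that $f\ge2$ for all $n$. Almost surely these networks form a diffuse sequence with $\kappa=c_f\bar\lambda$, where $c_f$ is independent of $\bar\lambda$ and*

$$141<c_f<179\quad(f=1),\qquad141<c_f<266\quad(f\ge2).$$

*In contrast, $\limsup R^*/V^*\le13/27$ for every $\bar\lambda$.*

*Proof.* Condition 2 of Section II follows from Hoeffding's inequality and the Borel–Cantelli lemma. Let $E_\theta$ be the integral operator with kernel $\mathrm e^{\theta|z-z'|}$ under the uniform law on the square. Let $\rho_f(\theta)$ be the spectral radius of

$$E_\theta\quad(f=1),\qquad\begin{pmatrix}E_\theta&E_\theta\\ \frac43E_{-\theta}&E_{-\theta}\end{pmatrix}\quad(f\ge2).$$

These kernels are positive and continuous, so they have positive continuous Perron eigenfunctions $\psi$ and $(\psi_1,\psi_2)$. Apply $K_\theta$ to the vector with entries $\lambda_i\psi(z_i)$, or $\lambda_i\psi_1(z_i)+\bar\lambda\psi_2(z_i)$, respectively. By Hoeffding's inequality and $\mathbb E\lambda_i^2=\frac43\bar\lambda^2$, every entry is multiplied by $\bar\lambda\rho_f(\theta)+o(1)$, uniformly in $i$. Hence $\rho(\theta)\to\bar\lambda\rho_f(\theta)$.

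Testing against a constant function gives $\rho_f(\theta)\ge\mathrm e^{\theta\mathbb ET}$. The convex functions $\log\rho(\theta)-\log\theta$ thus converge to a function that tends to infinity at both ends, and their infima converge. So $c_f=\inf_\theta\rho_f(\theta)/\theta\ge\mathrm e\,\mathbb ET>141$.

For the upper bounds take $\theta=\sqrt2/100$, so that $2\theta T\le1+2(T/100)^2$. The Hilbert–Schmidt bound and independence of the two coordinates give

$$\|E_\theta\|\le\big(\mathbb E\mathrm e^{2\theta T}\big)^{1/2}\le\sqrt{\mathrm e}\sum_{h\ge0}\frac{2^h}{h!\,(2h+1)(h+1)}<2.531.$$

This gives $c_f<179$ for $f=1$. For $f\ge2$, replace each block by its norm and use $\|E_{-\theta}\|\le1$. The resulting $2\times2$ matrix has spectral radius below $3.76$, so $c_f<266$.

For the fluid ratio, the net imbalance of any fixed cell is $o(n)$. Using arbitrarily small cells gives $\sum T_{ij}\alpha^*_{ij}=o(n)$. The assignment $\beta_{ij}=(\lambda_{ij}-\lambda_{ji})^+$ is feasible. Its cost divided by $V^*$ tends to $1-\mathbb E\min(W,W')/\mathbb EW$, where $W$ and $W'$ are independent products of two uniform variables on $[0,1]$. Here $\mathbb EW=1/4$ and

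$$\mathbb E\min(W,W')=\int_0^1(1-y+y\log y)^2\,dy=\frac7{54}.$$

The limit is therefore $13/27$. ∎

Dividing the demand of [1] by five gives $\kappa<0.9$ for $f=1$, and dividing it by seven gives $\kappa<0.95$ for every $f$. In either case, by Corollary IV.4, an asymptotically minimum fleet giving delay-free service needs asymptotically one driver per vehicle.

The original demand is above the threshold. A direct argument shows that the driver requirement is still large there.

**Proposition V.2 (The original demand).** *Let $\bar\lambda=0.025$. There is $\varepsilon>0$ such that w.h.p. every delay-free schedule with $V\le V^*+\varepsilon n$ has $R\ge0.54\,V$ if $f=1$, and $R\ge0.31\,V$ for any $f$.*

*Proof.* Consider a customer trip $e$ arriving at station $j$. If $f=1$, let $g_e$ be the time since the previous customer departure from $j$. If $f\ge2$, let it be the time since the previous customer departure or arrival there. Measure from time $0$ if there is no such event.

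Call $e$ *clean* if $x_e=1$ and $w_j\le0$ just after its arrival. We claim that $HS\ge\sum_{e\text{ clean}}g_e$. If $f\ge2$, the corresponding intervals at $j$ are disjoint, and $w_j\le-1$ on each. If $f=1$, then $w_j$ is nondecreasing between departures. Hence $w_j^-(t)$ is at least the number of clean arrivals between $t$ and the next departure. This proves the claim.

After a trip with $x_e=1$ that is not clean, $w_j\ge1$ until the next customer event at $j$ or time $H$. At most $HP/\sqrt\varepsilon$ such trips are followed by a gap of at least $\sqrt\varepsilon$. The expected number of arrivals followed by a shorter gap is $O(\sqrt\varepsilon\,nH)$.

That count and $\sum_e\min(T_e,g_e)$ both have variance $O(n^2H)$. Indeed, their contributions from unit time intervals have second moments $O(n^2)$ and a bounded range of dependence. Also $P\le2\varepsilon n$ w.h.p., by (2) and (3). Every trip with $x_e<1$ carries a driver, so (2) gives, w.h.p.,

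$$R\ge A+\frac1H\,\mathbb E\sum_e\min(T_e,g_e)-O(\sqrt\varepsilon\,n).\tag{11}$$

Away from the ends of the horizon, $g_e$ is exponential with rate $\lambda_j$ if $f=1$, and with rate $\lambda_j+\bar\lambda+o(1)$ otherwise. Put $\Phi(y)=(1-\mathrm e^{-y})/y$. The middle term of (11), divided by $L$, tends to $\mathbb E[T\Phi(\nu T)]/\mathbb ET$. Here $\nu$ is independent of $T$ and uniform on $[0,0.05]$ or $[0.025,0.075]$, respectively.

The function $\Phi$ is convex and decreasing, and $\mathbb ET^2/\mathbb ET<64$. By Jensen's inequality for the length-biased law of $T$, the limit is at least $\mathbb E\Phi(64\nu)$. In the two cases this equals

$$\frac1{3.2}\int_0^{3.2}\Phi(y)\,dy>0.546,\qquad\frac1{3.2}\int_{1.6}^{4.8}\Phi(y)\,dy>0.316.$$

Finally, $L+A\ge V-2\varepsilon n$ w.h.p. by (3). Taking $\varepsilon$ small completes the proof. ∎

## VI. Conclusions

In this paper we added a joint inequality to the two fluid bounds of [1]. For Poisson requests served without delay, it limits each vehicle in excess of the number of drivers to the work of $\kappa$ taxis, up to an explicit error. In diffuse Euclidean networks with known requests, this rate is exact when $\kappa<1$, and $\kappa=1$ is the threshold above which a minimum fleet can save a positive fraction of its drivers. Below the threshold, minimizing vehicles and minimizing drivers are conflicting objectives, whatever the number of seats.

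Our results determine the tradeoff near the all-taxi system, and the rest of the curve remains open. The lower bounds apply to online policies, but the construction uses future requests, so the online threshold may be higher. It would also be interesting to learn whether the savings just above $\kappa=1$ are as small as the path densities found in [8].

## References

[1] S. L. Smith, M. Pavone, M. Schwager, E. Frazzoli, and D. Rus, "Rebalancing the rebalancers: Optimally routing vehicles and drivers in mobility-on-demand systems," *American Control Conference*, 2013. arXiv:1303.3522.

[2] R. Zhang and M. Pavone, "A queueing network approach to the analysis and control of mobility-on-demand systems," arXiv:1409.6775.

[3] S. Benjaafar, S. Wu, H. Liu, and E. B. Gunnarsson, "Dimensioning on-demand vehicle sharing systems," *Management Science*, vol. 68, no. 2, 2022.

[4] S. Banerjee, D. Freund, and T. Lykouris, "Pricing and optimization in shared vehicle systems: An approximation framework," arXiv:1608.06819.

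[5] A. N. Elmachtoub and J. Shi, "Tight guarantees for static policies in vehicle sharing networks," arXiv:2610.13089.

[6] D. Aldous, "On the critical value for 'percolation' of minimum-weight trees in the mean-field distance model," *Combinatorics, Probability and Computing*, vol. 7, 1998.

[7] C. Mathieu and D. B. Wilson, "The min mean-weight cycle in a random network," arXiv:1201.3955.

[8] J. Ding and S. Goswami, "Percolation of averages in the stochastic mean field model: The near-supercritical regime," arXiv:1501.03579.

[9] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Advances in Applied Probability*, vol. 8, 1976.

[10] M. Ajtai, J. Komlós, and E. Szemerédi, "The longest path in a random graph," *Combinatorica*, vol. 1, 1981.

[11] J. F. C. Kingman, "A convexity property of positive matrices," *Quarterly Journal of Mathematics*, vol. 12, 1961.

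[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017, Chapter 4.
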